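# A Short Proof of the Error Bound for Online Pairwise Learning with Convex Loss Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lin, Lei, Zhang and Zhou bounded the expected excess generalization error of the last iterate of unregularized online pairwise learning in a reproducing kernel Hilbert space (RKHS). We give a short, self-contained proof of their theorem, with the same assumptions and rates and with constants that are no larger. A backward induction replaces their error decomposition, their two estimates for weighted averages and their double-sum inequality. An induction on the sample size replaces their use of Rademacher complexity. Apart from elementary sums, the only tools are convexity, the Cauchy–Schwarz inequality and the parallelogram law.

**Keywords:** Learning theory; Pairwise learning; Last iterate; Backward induction; Reproducing kernel Hilbert space

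## 1 Introduction

In ranking, metric learning and AUC maximization, a predictor is judged on two examples at a time. Given an input space $X$ and an output space $Y\subseteq\mathbb R$, one seeks a function $f:X^2\to\mathbb R$ whose error $V(r(y,y'),f(x,x'))$ on a random pair $(x,y),(x',y')$ is small. Here $V$ is a loss function, and the reducing function $r$ turns two outputs into one target. For instance, the hinge loss with $r(y,y')=\operatorname{sign}(y-y')$ gives a ranking problem.

An online algorithm for such a task pairs each new example with all earlier ones and takes a subgradient step. Projected versions were analyzed in [6, 14]. Kernel versions without projection were analyzed in [15] for the least squares loss and in [16] for smooth losses. Lin, Lei, Zhang and Zhou [8] treated all convex losses whose derivatives grow at most polynomially. Their theorem has to overcome three obstacles: the iterates are not confined to a fixed ball, the reuse of old examples biases the subgradients, and the bound concerns the last iterate.

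The purpose of this paper is to prove that theorem more simply. We keep the short argument of [8] for the first obstacle and replace the arguments for the other two. The main idea is to work backward from the final time. At each step we obtain one inequality and use it twice, first with the current iterate as comparison function and then with a general one. No averages of errors and no auxiliary points are formed.

## 2 Main Results with Discussions

We first describe the setting and the theorem, and then compare the proof with earlier ones.

Let $X$ be a separable metric space and $\rho$ a Borel probability measure on $Z=X\times Y$. The examples $z_t=(x_t,y_t)$ are independent with law $\rho$. Let $r:Y^2\to\mathbb R$ and $V:\mathbb R^2\to\mathbb R_+$ be measurable. Suppose that $V$ is convex in its second variable, with left derivative $V'_-$ in that variable. The local error and the generalization error of $f$ are

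$$\ell(f;z,z')=V(r(y,y'),f(x,x')),\qquad \mathcal E(f)=\int_Z\int_Z \ell(f;z,z')\,d\rho(z)\,d\rho(z').$$

As in [8], $f_\rho^V$ denotes a minimizer of $\mathcal E$ over measurable functions, which is assumed to exist. Let $K$ be a Mercer kernel on $X^2$ with RKHS $\mathcal H_K$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $\mathcal H_K$, so that $f(x,x')=\langle f,K_{(x,x')}\rangle$.

**Algorithm 1.** *Given step sizes $\eta_t>0$, set $f_1=f_2=0$ and*

$$f_{t+1}=f_t-\frac{\eta_t}{t-1}\sum_{j=1}^{t-1}V'_-\big(r(y_t,y_j),f_t(x_t,x_j)\big)K_{(x_t,x_j)},\qquad t=2,\dots,T. \tag{2.1}$$

**Assumption 2.1.** *The quantities*

$$|V|_0=\sup_{y,y'\in Y}V(r(y,y'),0),\qquad \kappa=\max\Big\{1,\sup_{x,x'\in X}\|K_{(x,x')}\|\Big\}$$

*are finite, and there are $q\ge0$ and $c_q>0$ such that*

$$|V'_-(r(y,y'),u)|\le c_q(1+|u|^q)\qquad\text{for all }u\in\mathbb R,\ y,y'\in Y. \tag{2.2}$$

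**Definition 2.2.** *For $\lambda>0$, the approximation error is*

$$\mathcal D(\lambda)=\inf_{f\in\mathcal H_K}\big\{\mathcal E(f)-\mathcal E(f_\rho^V)+\lambda\|f\|^2\big\}.$$

The result to be proved is [8, Theorem 2.3].

**Theorem 2.3.** *Suppose that Assumption 2.1 holds. Let $\eta_{t+1}=\eta_1t^{-\theta}$ for $t\in\mathbb N$, where $\frac q{q+1}\le\theta<1$ and*

$$0<\eta_1\le\min\left\{\frac{\sqrt{1-\theta}}{2\sqrt2\,c_q\kappa(\kappa+1)^q},\ \frac{1-\theta}{4|V|_0}\right\}. \tag{2.3}$$

*Then for every $T\ge2$,*

$$\mathbb E\big[\mathcal E(f_T)-\mathcal E(f_\rho^V)\big]\le\widetilde C_0\,\mathcal D\big((T-1)^{\theta-1}\big)+\widetilde C_1\Lambda_{T-1},$$

*where $\widetilde C_0$ and $\widetilde C_1$ do not depend on $T$, and*

$$\Lambda_{T-1}=\begin{cases}(T-1)^{-(1-\theta)},&\text{if }\theta>\frac{q+2}{q+3},\\[2pt] (T-1)^{-\frac{q\theta+\theta-q}2}\log(eT),&\text{if }\theta\le\frac{q+2}{q+3}.\end{cases}$$

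To state the constants, put

$$G=c_q\kappa(1+\kappa^q),\qquad b=4G+\tfrac12\eta_1G^2,\qquad a=\frac{q\theta+\theta-q}2,\qquad p=\theta+a.$$

The hypothesis $\theta\ge\frac q{q+1}$ says that $a\ge0$. Also, $p>1$ exactly when $\theta>\frac{q+2}{q+3}$. Our proof gives

$$\widetilde C_0=\max\Big\{1,\frac1{2\eta_1}\Big\},\qquad \widetilde C_1=\begin{cases}b\big(1+\frac{3p}{p-1}\big),&\text{if }p>1,\\ 3b,&\text{if }p\le1.\end{cases} \tag{2.4}$$

These are no larger than the constants in [8]. In particular, $\widetilde C_1$ now stays bounded as $\theta$ increases to $\frac{q+2}{q+3}$.

The learning rates of [8] follow by substitution. If $\mathcal D(\lambda)=O(\lambda^\beta)$ with $0<\beta\le1$, then $\theta=\frac{q+2\beta}{q+1+2\beta}$ gives the rate $O(T^{-\frac\beta{q+1+2\beta}}\log T)$. For $\beta=1$, this is $O(T^{-1/3}\log T)$ for Lipschitz losses and $O(T^{-1/4}\log T)$ for the least squares loss.

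**Discussions.** The proof in [8] is the only earlier proof of Theorem 2.3 that we know. We take two things from it. The first is the norm estimate in Lemma 3.1 below, whose method goes back to [9]. The second is the idea of bounding the bias uniformly over a ball that contains the iterates.

In [8], that uniform bound is obtained from a second sample, symmetrization, the contraction lemma and an estimate of a Rademacher average. The bound itself is classical [2]. Lemma 3.2 merges these steps into one induction. Its exchange of two variables is borrowed from the usual proof of the contraction lemma [7, 11], and its square-root potential is familiar from online linear optimization [1, 12].

The larger simplification concerns the last iterate. Following the suffix-averaging method of Shamir and Zhang [13], the proof in [8] splits the weighted final error into an average, a sum of moving averages and a remainder. It estimates the three separately, using a double-sum inequality proved in an appendix. We keep from [13] only the idea of comparing with an earlier iterate. The induction in Section 3.4 does the rest and leaves a single sum to estimate.

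Last-iterate bounds involving sums of the remaining step sizes, as in Theorem 3.4, are known for exact or unbiased gradients [3, 4, 5, 10, 17]. Zamani and Glineur [17], Liu and Zhou [10], and Grimmer and Shen [5] construct auxiliary convex combinations of a fixed point and points along the trajectory. Condat and Richtárik [3], developing an observation in [5], use the Moreau envelope as a potential. Their argument is the closest to ours, since our induction hypothesis involves the same kind of expression that the envelope minimizes.

These methods would need additional estimates in the present problem. Their comparison points are random and need not lie in the ball containing the iterates, while the bias bound, and for $q>0$ the Lipschitz constant, grow with the radius. Our induction compares only with a fixed function, for which there is no bias, or with an iterate, which is already in the ball. It needs no proximal points and no properties of envelopes.

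## 3 Proofs

The hypotheses of Theorem 2.3 are in force throughout this section. It is convenient to shift the index. Put

$$n=T-1,\qquad w_t=f_{t+1},\qquad \gamma_t=\eta_1t^{-\theta},\qquad \widehat{\mathcal E}_t(f)=\frac1t\sum_{j=1}^t\ell(f;z_{t+1},z_j).$$

Then $w_1=0$, $w_n=f_T$, and $w_t$ depends only on $z_1,\dots,z_t$. By the convexity of $V$ and the reproducing property, (2.1) reads $w_{t+1}=w_t-\gamma_t\xi_t$, where

$$\xi_t=\frac1t\sum_{j=1}^tV'_-\big(r(y_{t+1},y_j),w_t(x_{t+1},x_j)\big)K_{(x_{t+1},x_j)}$$

is a subgradient of the local empirical error $\widehat{\mathcal E}_t$ at $w_t$.

Assumption 2.1 makes $\ell$ bounded when $f$ ranges over a ball, so all expectations below are finite. The suprema below are measurable, since they are suprema of continuous functions on balls of the separable space $\mathcal H_K$.

### 3.1 Bounding the learning sequence

Let $R_t=t^{(1-\theta)/2}\ge1$ and $B_t=\{f\in\mathcal H_K:\|f\|\le R_t\}$. For $f\in B_t$ we have $|f(x,x')|\le\kappa R_t$, so (2.2) gives

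$$\big|V'_-(r(y,y'),f(x,x'))\big|\le GR_t^q/\kappa. \tag{3.1}$$

**Lemma 3.1.** *For $1\le t\le n$, we have $\|w_t\|^2\le(t-1)^{1-\theta}$ and, for all $g\in\mathcal H_K$,*

$$\|w_{t+1}-g\|^2\le\|w_t-g\|^2+2\gamma_t\big(\widehat{\mathcal E}_t(g)-\widehat{\mathcal E}_t(w_t)\big)+\gamma_t\eta_1G^2t^{-2a}. \tag{3.2}$$

*Proof.* The norm bound holds for $t=1$. Suppose that it holds for $t$. Then $w_t\in B_t$, and (3.1) gives $\gamma_t\|\xi_t\|^2\le\gamma_tG^2R_t^{2q}=\eta_1G^2t^{-2a}$. Expanding $\|w_t-g-\gamma_t\xi_t\|^2$ and using $\langle\xi_t,g-w_t\rangle\le\widehat{\mathcal E}_t(g)-\widehat{\mathcal E}_t(w_t)$ proves (3.2).

Since $G\le2c_q\kappa(\kappa+1)^q$, condition (2.3) implies $2\eta_1|V|_0+\eta_1^2G^2\le1-\theta$. Taking $g=0$ in (3.2), and recalling that $V\ge0$ and $a\ge0$, we obtain

$$\|w_{t+1}\|^2-\|w_t\|^2\le(1-\theta)t^{-\theta}\le t^{1-\theta}-(t-1)^{1-\theta}.$$

Hence the norm bound holds for $t+1$. □

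### 3.2 From local empirical error to generalization error

We need the next lemma only for $v=0$. Allowing a general $v$ lets us prove it one example at a time.

**Lemma 3.2.** *Let $B=\{f\in\mathcal H_K:\|f\|\le R\}$. Let $h:B\times Z\to\mathbb R$ and $k:Z\to\mathcal H_K$ be bounded and measurable, with*

$$\|k(z)\|\le M,\qquad |h(f,z)-h(g,z)|\le|\langle f-g,k(z)\rangle|\qquad(f,g\in B,\ z\in Z).$$

*Put $\bar h(f)=\int_Zh(f,z)\,d\rho(z)$ and $S_m(f)=\sum_{j=1}^m\big(h(f,z_j)-\bar h(f)\big)$. Then for all $m\ge0$ and $v\in\mathcal H_K$,*

$$\mathbb E\sup_{f\in B}\big\{S_m(f)+\langle v,f\rangle\big\}\le R\sqrt{\|v\|^2+4mM^2}.$$

*Proof.* For $m=0$ this is the Cauchy–Schwarz inequality. Suppose that it holds for $m$ and all $v$. Fix $z_1,\dots,z_m$, write $z=z_{m+1}$, and set $A(f)=\frac12(S_m(f)+\langle v,f\rangle)$. With all suprema taken over $B$,

$$\begin{aligned}
\mathbb E_z\sup_f\{S_{m+1}(f)+\langle v,f\rangle\}
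&\le\mathbb E_z\sup_f\{A(f)+h(f,z)\}+\sup_g\{A(g)-\bar h(g)\}\\
&\le\mathbb E_z\sup_{f,g}\{A(f)+A(g)+h(f,z)-h(g,z)\}\\
&\le\mathbb E_z\sup_{f,g}\{A(f)+A(g)+\langle f-g,k(z)\rangle\}\\
&=\frac12\sum_\pm\mathbb E_z\sup_f\{S_m(f)+\langle v\pm2k(z),f\rangle\}.
\end{aligned}$$

The second line uses $\sup\mathbb E_z\le\mathbb E_z\sup$. The third uses the hypothesis on $h$, and the absolute value may be dropped because $f$ and $g$ can be exchanged.

Now integrate over $z_1,\dots,z_m$ and apply the induction hypothesis for each fixed $z$. By concavity of the square root and the parallelogram law, the result is at most

$$\frac R2\,\mathbb E_z\sum_\pm\sqrt{\|v\pm2k(z)\|^2+4mM^2}\le R\sqrt{\|v\|^2+4(m+1)M^2}.\qquad\square$$

Call $g$ *admissible at time $t$* if it is either a deterministic element of $\mathcal H_K$ or one of the random functions $w_1,\dots,w_t$. A function that is admissible at time $t$ is also admissible at time $t+1$.

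**Proposition 3.3.** *If $1\le t\le n$ and $g$ is admissible at time $t$, then*

$$2\gamma_t\big(\mathbb E[\mathcal E(w_t)-\mathcal E(g)]-bt^{-a}\big)\le\mathbb E\|w_t-g\|^2-\mathbb E\|w_{t+1}-g\|^2. \tag{3.3}$$

*Proof.* We first show that every admissible $g$ satisfies

$$\big|\mathbb E[\widehat{\mathcal E}_t(g)-\mathcal E(g)]\big|\le2Gt^{-a}. \tag{3.4}$$

If $g$ is deterministic, the left side is zero. Otherwise $g$ is independent of $z_{t+1}$, and $g\in B_t$ by Lemma 3.1. Conditionally on $z_{t+1}$, apply Lemma 3.2 with $B=B_t$, $m=t$, $v=0$ and

$$h(f,z')=\pm\ell(f;z_{t+1},z'),\qquad k(z')=\frac{GR_t^q}\kappa K_{(x_{t+1},x')},\qquad M=GR_t^q.$$

Its hypotheses hold by (3.1) and the convexity of $V$. Using both signs, we get

$$\left|\mathbb E\Big[\widehat{\mathcal E}_t(g)-\int_Z\ell(g;z_{t+1},z')\,d\rho(z')\Big]\right|\le\frac{2GR_t^{q+1}}{\sqrt t}=2Gt^{-a}.$$

By independence, the integral has expectation $\mathbb E\,\mathcal E(g)$. This proves (3.4).

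Take expectations in (3.2) and apply (3.4) to both $g$ and $w_t$. Since $4Gt^{-a}+\frac12\eta_1G^2t^{-2a}\le bt^{-a}$, we obtain (3.3). □

### 3.3 Estimating excess generalization error

For $1\le t\le n$, define

$$\Gamma_t=\sum_{s=t}^n\gamma_s,\qquad \varepsilon_t=bn^{-a}+b\sum_{s=t}^{n-1}\frac{\gamma_ss^{-a}}{\Gamma_{s+1}}.$$

Theorem 2.3 is a consequence of the following bound, which is proved in Section 3.4.

**Theorem 3.4.** *For every fixed $f\in\mathcal H_K$,*

$$\mathbb E\,\mathcal E(f_T)\le\mathcal E(f)+\frac{\|f\|^2}{2\Gamma_1}+\varepsilon_1.$$

*Proof of Theorem 2.3.* We have $\Gamma_1\ge n\gamma_n=\eta_1n^{1-\theta}$ and $\mathcal E(f)\ge\mathcal E(f_\rho^V)$. Subtracting $\mathcal E(f_\rho^V)$ in Theorem 3.4 and taking the infimum over $f$ therefore gives

$$\mathbb E\big[\mathcal E(f_T)-\mathcal E(f_\rho^V)\big]\le\widetilde C_0\,\mathcal D(n^{\theta-1})+\varepsilon_1.$$

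Since $\Gamma_{s+1}\ge(n-s)\gamma_n$,

$$\varepsilon_1\le bn^{-a}+bn^\theta\sum_{s=1}^{n-1}\frac{s^{-p}}{n-s}
=bn^{\theta-1}\left[n^{1-p}+\sum_{s=1}^{n-1}s^{1-p}\Big(\frac1s+\frac1{n-s}\Big)\right].$$

If $p\le1$, then $s^{1-p}\le n^{1-p}$. The bracket is then at most $3n^{1-p}\log(eT)$, so $\varepsilon_1\le3bn^{-a}\log(eT)$.

If $p>1$, then

$$\frac{s^{1-p}}{n-s}\le\min\{s,n-s\}^{-p}\le s^{-p}+(n-s)^{-p}.$$

The bracket is then at most $1+3\sum_{s\ge1}s^{-p}\le1+\frac{3p}{p-1}$.

In both cases $\varepsilon_1\le\widetilde C_1\Lambda_{T-1}$, with $\widetilde C_1$ as in (2.4). □

### 3.4 Proof of Theorem 3.4

We show by backward induction on $t=n,\dots,1$ that

$$2\Gamma_t\big(\mathbb E[\mathcal E(w_n)-\mathcal E(g)]-\varepsilon_t\big)\le\mathbb E\|w_t-g\|^2\quad\text{for all $g$ admissible at time $t$.} \tag{3.5}$$

The case $t=1$, $g=f$ is the theorem, because $w_1=0$ and $w_n=f_T$.

For $t=n$, inequality (3.5) follows from (3.3) by dropping the last term. Let $t<n$, suppose that (3.5) holds at time $t+1$, and let $g$ be admissible at time $t$. Add (3.3) to (3.5) at time $t+1$. Since $\Gamma_{t+1}\varepsilon_{t+1}+\gamma_tbt^{-a}=\Gamma_{t+1}\varepsilon_t$, the sum is

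$$2\Gamma_{t+1}\big(\mathbb E[\mathcal E(w_n)-\mathcal E(g)]-\varepsilon_t\big)+2\gamma_t\,\mathbb E[\mathcal E(w_t)-\mathcal E(g)]\le\mathbb E\|w_t-g\|^2. \tag{3.6}$$

For $g=w_t$, the second term and the right side both vanish. Hence

$$\mathbb E\,\mathcal E(w_t)\ge\mathbb E\,\mathcal E(w_n)-\varepsilon_t.$$

Insert this lower bound into the second term of (3.6), now for a general admissible $g$. As $\Gamma_{t+1}+\gamma_t=\Gamma_t$, the result is (3.5) at time $t$. □

## 4 Conclusion

The theorem of Lin, Lei, Zhang and Zhou follows from three short inductions, which control the norm of the iterates, the bias and the error of the last iterate. The backward induction uses nothing beyond the one-step inequality (3.3) and the positivity of the step sizes. It therefore applies to any stochastic iteration that satisfies such an inequality for fixed comparison points and for its own current and earlier iterates.

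## References

[1] J. Abernethy, P. L. Bartlett, A. Rakhlin, and A. Tewari. Optimal strategies and minimax lower bounds for online convex games. In *Conference on Learning Theory*, 2008.

[2] P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *Journal of Machine Learning Research*, 3:463–482, 2002.

[3] L. Condat and P. Richtárik. Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent. arXiv:2611.32428, 2026.

[4] A. Defazio, A. Cutkosky, H. Mehta, and K. Mishchenko. Optimal linear decay learning rate schedules and further refinements. arXiv:2310.07831, 2023.

[5] B. Grimmer and Q. Shen. Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization. arXiv:2610.42048, 2026.

[6] P. Kar, B. Sriperumbudur, P. Jain, and H. Karnick. On the generalization ability of online learning algorithms for pairwise loss functions. In *International Conference on Machine Learning*, pages 441–449, 2013.

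[7] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[8] J. Lin, Y. Lei, B. Zhang, and D.-X. Zhou. Online pairwise learning algorithms with convex loss functions. *Information Sciences*, 406–407:57–70, 2017.

[9] J. Lin, L. Rosasco, and D.-X. Zhou. Iterative regularization for learning with convex loss functions. *Journal of Machine Learning Research*, 17(77):1–38, 2016.

[10] Z. Liu and Z. Zhou. Revisiting the last-iterate convergence of stochastic gradient methods. In *International Conference on Learning Representations*, 2024. arXiv:2312.08531.

[11] R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research*, 4:839–860, 2003.

[12] A. Rakhlin, O. Shamir, and K. Sridharan. Relax and randomize: From value to algorithms. In *Advances in Neural Information Processing Systems*, 2012.

[13] O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. In *International Conference on Machine Learning*, pages 71–79, 2013.

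[14] Y. Wang, R. Khardon, D. Pechyony, and R. Jones. Generalization bounds for online learning algorithms with pairwise loss functions. In *Conference on Learning Theory*, pages 13.1–13.22, 2012.

[15] Y. Ying and D.-X. Zhou. Online pairwise learning algorithms. *Neural Computation*, 28(4):743–777, 2016.

[16] Y. Ying and D.-X. Zhou. Unregularized online learning algorithms with general loss functions. *Applied and Computational Harmonic Analysis*, 42(2):224–244, 2017.

[17] M. Zamani and F. Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134, 2023.
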